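# Queue-Length Control in a Hidden Markov Environment: Two Classes Can Be Harder Than Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

One server is shared by $K$ classes of users with Poisson arrivals. Its service rates are modulated by an unobservable finite Markov environment, and the class in service must be a deterministic function of the current queue lengths. If the rates are replaced by their averages, the optimal mean number of users at load $\rho$ has order $(1-\rho)^{-1}$. We ask whether this order remains attainable when the environment has a fixed, finite speed.

For $K\ge3$ an explicit policy attains it in every environment. For $K=2$ no policy does, provided that the environment is fast enough and satisfies a correlation condition, which holds for independently fluctuating channels. Stable policies then exist at all loads below one, but their mean queue length is at least of order $(1-\rho)^{-1}\log\frac1{1-\rho}$ as $\rho\uparrow1$. Among policies that compare one queue with an arbitrary function of the rounded workload, the best order is exactly $(1-\rho)^{-2}$. Under the same assumptions on the environment, and for any $K$, every monotone index policy is unstable at loads close to one. This includes the averaged Whittle index policy.

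## 1 Introduction

When a server's capacity fluctuates quickly and is not measured, it is natural to schedule as if every rate were equal to its average. Duran and Verloop [6] justify this for finite-state restless bandits with a global attractor, in a limit where the population and the speed of the environment both grow. They test the resulting averaged Whittle index policy on a wireless downlink with two classes. The scheduler there serves one class at a time and decides from the present queue lengths alone. At a fixed load, the policy was found to be close to optimal in fast environments.

We keep this downlink model and take the limits in the other order: the speed is fixed and the load $\rho$ tends to one. *Can a policy that sees only the present queue lengths still keep the mean number of users of order $(1-\rho)^{-1}$?*

The difficulty is that a departure is evidence of a good channel. Changing class just after a departure tends to abandon a good channel, and this acts as a switchover time. In heavy traffic the scheduler must therefore change class rarely, although it does not remember which class it was serving. With three classes, the queue lengths can circle a triangle, and their position on it identifies the class in service. With two classes, the path must return along the line on which it came, and it runs into its own earlier track.

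Our negative results assume that the environment is sufficiently fast and satisfies Condition 3.1 below.

- Our *first main result* is a policy for $K\ge3$ with mean queue length $O((1-\rho)^{-1})$. It needs neither assumption (Proposition 6.2).
- Our *second main result* is that for $K=2$ every policy exceeds this order by at least a factor of order $\log\frac1{1-\rho}$ (Proposition 7.1). For workload-threshold policies the optimal order is exactly $(1-\rho)^{-2}$ (Proposition 7.4).
- We also show that monotone index policies lose a fraction of capacity at least of order $1/\gamma$, where $\gamma$ is the speed of the environment (Proposition 5.1).

We do not determine the exact order for two classes over all policies.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 quantifies the cost of changing class, and Section 5 applies this to index policies. Sections 6 and 7 treat $K\ge3$ and $K=2$. The longer proofs are in the Appendix.

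## 2 Related work

For *averaging*, the closest work besides [6] is that of Budhiraja, Ghosh and Liu [4]. They prove asymptotic optimality of the averaged $c\mu$-rule for a discounted cost in heavy traffic. When service rates are modulated, their scaling requires $\gamma(1-\rho)\to\infty$. At a fixed speed this product tends to zero.

For *unobserved channels*, Li and Neely [11] and Asanjarani and Nazarathy [1] show that a controller which remembers past services can enlarge the stability region. The effect of *limited memory* on stability is studied in [7, 13], in models where information about the queues is restricted. Here the queues are observed exactly and the controller has no memory.

For *switchover times*, our Lemma 4.1 is an analogue of the pseudo-conservation law of Boxma and Groenendijk [3]. Çelik, Le and Modiano [5] study scheduling over varying channels with a physical switchover delay. In those models the position of the server is available to the policy.

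Several of our tools are classical: perturbed test functions [8], positivity of entropy production [12], and the scale-by-scale study of intersections of random walks [10]. The policy in Section 7.2 borrows the triangular carrier of pulse-width modulation. We know of no earlier result separating two classes from three in this problem.

## 3 Model description

There are $K\ge2$ classes. The environment $D(t)$ is an irreducible Markov chain on a finite set $\mathcal Z$, with generator $\gamma R$ and stationary distribution $\phi$. We take $\gamma\ge1$; slower environments are covered by rescaling $R$. In environment $d$, class $k$ has capacity $\mu_k^{(d)}>0$, with average $\overline\mu_k=\sum_d\phi(d)\mu_k^{(d)}$.

Class-$k$ users arrive in a Poisson process of rate $\lambda_k=\rho\alpha_k\overline\mu_k$, independently of the environment. The $\alpha_k>0$ are fixed and sum to one. We take $\rho\in[1/2,1)$ and write $\varepsilon=1-\rho$. When class $k$ is served and has $n_k$ users, departures occur at rate $\mu_k^{(d)}s(n_k)$, where
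$$s(0)=0,\qquad \frac m{m+1}\le s(m)\le1\quad(m\ge1).$$
The lower extreme is the model of [6, Section 7.4]. The upper extreme is the usual single-server queue.

A *policy* is a map $a:\mathbb N^K\to\{0,1,\dots,K\}$ that gives the class in service, with $0$ meaning idle. It may depend on all model parameters. Let $Q(t)$ be the vector of queue lengths, and let $|n|=\sum_kn_k$.

A policy is *stable* if $(Q,D)$ has an invariant distribution. That distribution is then unique, since any two states lead to a common state. The cost $g^a$ is the stationary mean of $|Q|$, and $g^a=\infty$ for an unstable policy.

The positive constants $c,C,\gamma_0$ depend only on $K,R,(\mu_k^{(d)})$ and $(\alpha_k)$, unless stated otherwise. The values of $c$ and $C$ may change between lines, and $\gamma_0$ is taken sufficiently large.

Put $f_k(d)=\mu_k^{(d)}/\overline\mu_k$ and $f_0=1$. Let $h_k$ be the solution of
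$$Rh_k=1-f_k,\qquad \sum_d\phi(d)h_k(d)=0,$$
so that $h_0=0$. Define
$$\sigma_{kl}=\sum_d\phi(d)f_k(d)\big(h_k(d)-h_l(d)\big).$$
This is the time integral of the covariance of $f_k(D(0))$ with $f_k(D(t))-f_l(D(t))$ at speed one.

**Condition 3.1** *For all distinct $k,l\in\{1,\dots,K\}$, we have $\sigma_{kl}>0$.*

Note that
$$\sigma_{k0}=\tfrac12\sum_{d\ne d'}\phi(d)R(d,d')\big(h_k(d)-h_k(d')\big)^2$$
is positive whenever $f_k$ is not constant. Condition 3.1 excludes constant $f_k$, so it also gives $\sigma_{k0}>0$.

The condition holds when each capacity is a nonconstant function of its own independent component of $D$, since then $\sigma_{kl}=\sigma_{k0}$. It also holds for two classes in a two-state environment when their capacities peak in different states, since $h_k$ is then a positive multiple of $f_k-1$. This covers the environments of Examples 2 and 3 in [6].

**Definition 3.2 (Monotone index policy)** *Given nondecreasing functions $I_k:\mathbb N\to\mathbb R$, serve the class with the largest $I_k(n_k)$, breaking ties by a fixed order.*

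## 4 The cost of changing class

Fix a policy $a$. A *switch* is a transition that changes the action, and a *run* is the period between two consecutive switches. Let $\mathcal L$ be the generator of $(Q,D)$, and let $q_d(n,n')$ be the rates of arrivals and departures. We use the following quantities:

- the workload $W(n)=\sum_kn_k/\overline\mu_k$;
- the wasted fraction of capacity $\iota(n)=1-s(n_{a(n)})$, with $\iota(n)=1$ if $a(n)=0$;
- the total rate $\beta(n,d)$ of switches out of $(n,d)$;
- the corrected workload $\Phi(n,d)=W(n)-h_{a(n)}(d)/\gamma$.

**Lemma 4.1** *For every policy,*
$$\mathcal L\Phi=-\varepsilon+f_{a(n)}(d)\,\iota(n)+\frac1\gamma\sum_{n'}q_d(n,n')\big(h_{a(n)}(d)-h_{a(n')}(d)\big).\tag{1}$$
*In particular, with $H=\max_{k,l,d}|h_k(d)-h_l(d)|$,*
$$|\mathcal L\Phi+\varepsilon|\le C\iota+H\beta/\gamma.\tag{2}$$

**Proof:** With $k=a(n)$, we have $\mathcal LW=\rho-f_k(1-\iota)$. Jumps of the environment give the correction term a drift $-Rh_k=f_k-1$. Jumps of the queues give the sum in (1). □

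We obtain upper bounds on the cost from the following standard drift estimate.

**Lemma 4.2** *Let $L\ge1/\varepsilon$, and let $V(n,d)$ satisfy $W-C'L\le V\le C'(|n|+L)$. Suppose that $V$ changes by at most $C'$ at an arrival or departure, and by at most $C'/\gamma$ at a jump of $D$. If $\mathcal LV\le-\varepsilon/2$ whenever $|n|\ge C'L$, then $g^a\le CL$, where $C$ may depend on $C'$.*

For lower bounds, consider a stable policy in stationarity and let $S=\mathbb E\beta$ be its switching rate. Every function $F$ with bounded jumps satisfies $\mathbb E\mathcal LF=0$, by truncation and dominated convergence. Taking $F=n_k$ shows that each class is served with probability at least $c$. Hence $S>0$.

Let $\tau$ be the length of the run that starts at a typical switch. We use the Palm formulas [2]
$$S\,\mathbb E^0\!\int_0^\tau F\,dt=\mathbb EF,\qquad \mathbb P\big(\text{a switch occurs in }(0,T]\big)=S\,\mathbb E^0[\tau\wedge T].\tag{3}$$

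**Lemma 4.3** *Assume Condition 3.1 and $\gamma\ge\gamma_0$. Let $a$ be stable, and suppose that either $K=2$ or $a$ is a monotone index policy. Then*
$$\mathbb E\iota+S/\gamma\le C\varepsilon.\tag{4}$$

The proofs of Lemmas 4.2 and 4.3 are in the Appendix. The latter shows that a switch from $k$ to $l$ caused by a departure adds about $\sigma_{kl}/\gamma$ units of work, and that the other switches cannot compensate.

Rare switching in turn produces long queues.

**Lemma 4.4** *There is a constant $\delta_1>0$ with the following property. If a stable policy satisfies $\mathbb P\big(a(Q(0))\ne a(Q(t))\big)\le\delta_1$ for all $t\le T$, then $g^a\ge cT$.*

**Proof:** The event $\mathcal E=\{a(Q(0))=1\}$ has probability at least $c$. Counting class-2 arrivals and departures on $\mathcal E$ gives
$$\mathbb E[Q_2(T)\mathbf 1_{\mathcal E}]\ge\lambda_2T\,\mathbb P(\mathcal E)-C\delta_1T.$$
Choose $\delta_1$ small. □

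## 5 Index policies

Let $s(m)=m/(m+1)$, $\rho_k=\rho\alpha_k$ and $\zeta=\rho_k/(1-\rho_k)$. The averaged Whittle index [6, Section 7.1], [9] is defined through the distributions proportional to $(m+1)\rho_k^m$ on $m\ge n$. Such a distribution has mean $n+\zeta+\frac{\zeta(1+\zeta)}{n+1+\zeta}$ and puts mass $1-\rho_k-\frac{\rho_k}{n+1+\zeta}$ on $n$. The index is the ratio of the increments of these two quantities from $n-1$ to $n$, namely
$$\overline I_k(n)=\frac{n(n+1+2\zeta)}{\rho_k}.$$
It increases to infinity, so both parts of the next result apply to it.

**Proposition 5.1** *Assume Condition 3.1 and $\gamma\ge\gamma_0$. Every monotone index policy is unstable when $\varepsilon<c/\gamma$. If all its indices tend to infinity, it is stable when $\varepsilon>C/\gamma$.*

**Proof:** Under uninterrupted service, class $k$ descends one level in mean time at most $C$, from any level $m\ge1$ and any environment state. Indeed, above a constant level $m_0$, the process $Q_k/\overline\mu_k-h_k(D)/\gamma$ has drift at most $-(1-\alpha_k)/2$. For the remaining levels use downward induction, since the next class-$k$ event is a departure with probability at least $c$.

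Consider a run of class $k$ that starts with a jump out of a state $n$ with $a(n)=l$. By monotonicity, $k$ is not served in any state with $Q_l\ge n_l$ and $Q_k\le n_k$. During the run, the first inequality holds from the first class-$l$ arrival onward. At that arrival, $(Q_k-n_k)^+$ has mean at most $C$. Hence $\mathbb E^0\tau\le C$.

For a stable policy, (3) now gives $S\ge c$, and (4) gives $\varepsilon\ge c/\gamma$.

If all indices tend to infinity, then $\iota(n)\to0$ as $|n|\to\infty$. The second assertion follows from (2) and Foster's criterion. □

**Remark 5.2** Section 7 of [6] states that $\rho<1$ makes every work-conserving policy stable. Proposition 5.1 shows that this can fail when service rates are modulated. The asymptotic optimality results of [6] are not affected.

## 6 Three or more classes

Let $K\ge3$ and read class indices modulo $K$. For a scale $M>0$, put
$$z_k=\frac{n_k}{\lambda_k},\qquad p_k=\frac1K+\frac{z_{k+1}-z_k}{M}.$$
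Then $\sum_kp_k=1$, and arrivals contribute no drift to $p$. While class $k$ is served and nonempty,
$$\mathcal Lp=\frac\theta M(e_k-e_{k-1}),\qquad \theta=\frac{\mu_k^{(d)}s(n_k)}{\lambda_k}\in[c,C].\tag{5}$$
The environment thus affects the speed of this drift but not its direction. Our policy sends $p$ around the polygon with vertices $e_1,\dots,e_K$.

Let $b=1/(20K)$, and define
$$\Gamma_k=\{p\in\mathbb R^K:\ p_j\ge-b\text{ for all }j,\ \ p_j\le b\text{ for }j\notin\{k-1,k\}\}.$$
Let $p^*$ be a point of $\bigcup_k\Gamma_k$ nearest to $p$ in the Euclidean norm, and put $r=p-p^*$. The *tube* $\mathcal T$ is the set of states with $\|r\|<b$. Ties are broken in any fixed way.

**Definition 6.1 (Rotation policy)** *In the tube, let $p_i$ be a largest coordinate of $p$. Serve class $i$ if $p_{i-1}>p_{i+1}/2$, and class $i+1$ otherwise. Outside the tube, serve a class $k$ that maximizes $r_{k-1}-r_k$.*

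The policy uses only the arrival rates and $M$.

**Proposition 6.2** *Let $K\ge3$. There is a constant $M_0$ such that, for all $\gamma\ge1$ and $M\ge M_0/\varepsilon$, the rotation policy is stable and has cost at most $CM$. In particular,*
$$\inf_a g^a\le\frac C{1-\rho}.$$

The essential point is that the policy switches at rate $O(1/M)$. The next lemma, proved in the Appendix, expresses this as a drift inequality.

**Lemma 6.3** *Let $M\ge C$. Under the rotation policy there is a function $\Psi(n)$, with $0\le\Psi\le C(|n|+M)$ and jumps at most $C$, such that for $|n|\ge CM$,*
$$\iota\le C/|n|,\qquad \mathcal L\Psi\le-\beta+C/M.$$

**Proof of Proposition 6.2:** Take $V=\Phi+H\Psi/\gamma$. By (2) and Lemma 6.3,
$$\mathcal LV\le-\varepsilon+C/|n|+C/M\qquad\text{for }|n|\ge CM.$$
This is at most $-\varepsilon/2$ if $M_0$ is large. Apply Lemma 4.2 with $L=M$. □

## 7 Two classes

Let $K=2$ and put $x(n)=n_1/\lambda_1-n_2/\lambda_2$. The pair $(x,W)$ is a system of linear coordinates in the plane. The drift of $x$ is at most $-c(1-\iota)$ under action 1 and at least $c(1-\iota)$ under action 2.

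### 7.1 A lower bound for all policies

**Proposition 7.1** *Assume $K=2$, Condition 3.1 and $\gamma\ge\gamma_0$. There is $c_\gamma>0$ such that, for all $\rho$ sufficiently close to one, every policy satisfies*
$$g^a\ge\frac{c_\gamma}{1-\rho}\log\frac1{1-\rho}.$$

The idea is as follows. After a change of direction, the path returns alongside its incoming track. The workload fluctuates diffusively, so on a positive fraction of the geometric time scales the two tracks would cross. At a crossing, one state would receive two different actions. The policy can prevent this only by making further switches at each such scale.

In this subsection and in the proof of Lemma 7.2, $\gamma$ is fixed and constants may depend on it. Uniformize the chain at a rate $\nu$ that is independent of $\rho$ and at least twice the largest total jump rate. Let $(Q_t,D_t)_{t\in\mathbb Z}$ be the resulting stationary chain. Put $a_t=a(Q_t)$ and $\Lambda=\log(1/\varepsilon)$.

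**Lemma 7.2** *Under the assumptions of Proposition 7.1, uniformly over stable policies and integers $0\le T\le\Lambda/\varepsilon$,*
$$\mathbb P(a_0\ne a_T)\le\frac{C\varepsilon T}{\Lambda}+o(1)\qquad\text{as }\varepsilon\to0.$$

The proof is in the Appendix. The factor $1/\Lambda$ is the improvement over what (4) gives directly.

**Proof of Proposition 7.1:** Take $T=\lfloor c\Lambda/\varepsilon\rfloor$ with $c$ small. By Lemma 7.2, $\mathbb P(a_0\ne a_t)$ is smaller than any prescribed constant for all $t\le T$, once $c$ and $\varepsilon$ are small enough. The proof of Lemma 4.4 applies unchanged to the uniformized chain and gives $g^a\ge cT$. □

### 7.2 Workload-threshold policies

Let $w=\max_k1/\overline\mu_k$, and call $m(n)=\lfloor W(n)/w\rfloor$ the *level* of $n$. A jump changes the level by at most one.

**Definition 7.3 (Workload-threshold policy)** *Given any function $\vartheta:\mathbb N\to[-\infty,\infty]$, serve class 1 if $n_1\ge\vartheta(m(n))$, and class 2 otherwise.*

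No monotonicity of $\vartheta$ is required. Let $g^{\rm thr}$ be the infimum of the cost over these policies.

**Proposition 7.4** *Let $K=2$ and $\gamma\ge\gamma_0$. Then*
$$g^{\rm thr}\le C\Big(\frac1\varepsilon+\frac1{(\gamma\varepsilon)^2}\Big).$$
*If Condition 3.1 holds and $\gamma\varepsilon\le c$, then also $g^{\rm thr}\ge c(\gamma\varepsilon)^{-2}$. At a fixed speed, $g^{\rm thr}$ then has order exactly $(1-\rho)^{-2}$.*

The lower bound rests on the following estimate, proved in the Appendix.

**Lemma 7.5** *For a stable workload-threshold policy and $T\ge1$,*
$$\mathbb P\big(\text{a switch occurs in }(0,T]\big)\le C\sqrt T\,(S+\varepsilon+\mathbb E\iota).$$

**Proof of Proposition 7.4:** By (4), the bound in Lemma 7.5 is at most $C\gamma\varepsilon\sqrt T$. Lemma 4.4 with $T=c(\gamma\varepsilon)^{-2}$ gives the lower bound.

For the upper bound, let $\delta=\delta_0\min(1,\gamma\varepsilon)$ with $\delta_0$ small, and write $\widehat W=w\,m(n)$. Serve class 1 exactly when
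$$\frac{n_1}{\lambda_1}-\frac{\widehat W}\rho\ge\delta^{-2}\operatorname{dist}(\delta\widehat W,\mathbb Z).\tag{6}$$
Note that $n_1/\lambda_1-W/\rho=\alpha_2x$. If class 1 is served, then $n_1/\lambda_1\ge W-w$. If class 2 is served, then $x\le C\delta^{-2}$. Consequently $\iota\le C/|n|$ for $|n|\ge C\delta^{-2}$.

Multiplying (6) by $\delta$ shows that a switch is possible only where
$$\big|\delta\alpha_2x-\operatorname{dist}(W,\delta^{-1}\mathbb Z)\big|\le C.$$
Put $y_\pm=\Phi\pm\delta\alpha_2x$. Whenever $\beta>0$, one of $y_+,y_-$ lies within a constant $C_1$ of $\delta^{-1}\mathbb Z$, together with all values it can reach in one jump.

Let $G$ be a continuously differentiable function of period $1/\delta$ with minimum zero. Choose it so that $G''=-1$ within distance $C_1$ of $\delta^{-1}\mathbb Z$, and $G''$ is constant elsewhere. For small $\delta_0$,
$$|G'|\le C_1,\qquad G''\le C\delta,\qquad G\le C/\delta.$$

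By (2), $|\mathcal Ly_\pm|\le C(\varepsilon+\delta+\iota+\beta/\gamma)$. The rate-weighted sum of the squared jumps of $y_\pm$ is at most $C$. It is at least $c$, because a class-1 arrival raises $y_\pm$ by at least $1/\overline\mu_1-H/\gamma-C\delta$. Taylor's formula applied to $\Psi=G(y_+)+G(y_-)$ therefore gives, for $\gamma\ge\gamma_0$,
$$\mathcal L\Psi\le C(\varepsilon+\delta+\iota)-c\beta.$$
For a suitable constant $A$, the function $V=\Phi+A\Psi/\gamma$ satisfies
$$\mathcal LV\le-\varepsilon+C\iota+C(\varepsilon+\delta)/\gamma.$$
The last term is at most $\varepsilon/4$ for large $\gamma_0$ and small $\delta_0$. Apply Lemma 4.2 with $L=\varepsilon^{-1}+\delta^{-2}$. □

**Remark 7.6 (One bit of memory)** The obstruction disappears if the scheduler remembers the class in service. Serve class 1 until $x\le-M$, then class 2 until $x\ge M$, and repeat. Let $\Psi-1$ be $-x/M$ in the first phase and $x/M$ in the second, truncated to $[-1,1]$. For large $M$, this function drops by at least one at a switch and otherwise changes by $O(1/M)$. The served queue has length at least $c|n|-CM$. The proof of Proposition 6.2 then gives cost $O(1/\varepsilon)$. In this sense a third class replaces one bit of memory.

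## 8 Conclusions and future work

For sufficiently fast environments satisfying Condition 3.1, a deterministic queue-length policy can keep the cost $O((1-\rho)^{-1})$ if and only if there are at least three classes. Monotone index policies cannot do so for any number of classes.

For two classes, the optimal order over all policies lies between $(1-\rho)^{-1}\log\frac1{1-\rho}$ and $(1-\rho)^{-2}$. Proposition 7.4 suggests the latter, but we have not proved it. For $K\ge3$ we have proved only an upper bound. Randomized policies and modulated arrivals also remain to be studied.

## References

[1] A. Asanjarani and Y. Nazarathy. The role of information in system stability with partially observable servers. arXiv:1610.02781.

[2] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*. Springer, second edition, 2003.

[3] O.J. Boxma and W.P. Groenendijk. Pseudo-conservation laws in cyclic-service systems. *Journal of Applied Probability*, 24:949–964, 1987.

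[4] A. Budhiraja, A. Ghosh, and X. Liu. Scheduling control for Markov-modulated single-server multiclass queueing systems in heavy traffic. *Queueing Systems*, 78:57–97, 2014.

[5] G.D. Çelik, L.B. Le, and E. Modiano. Dynamic server allocation over time-varying channels with switchover delay. *IEEE Transactions on Information Theory*, 58, 2012.

[6] S. Duran and I.M. Verloop. Asymptotic optimal control of Markov-modulated restless bandits. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2(1), 2018.

[7] D. Gamarnik, J.N. Tsitsiklis, and M. Zubeldia. Stability, memory, and messaging tradeoffs in heterogeneous service systems. arXiv:2007.07219.

[8] H.J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[9] M. Larrañaga, U. Ayesta, and I.M. Verloop. Dynamic control of birth-and-death restless bandits: application to resource-allocation problems. *IEEE/ACM Transactions on Networking*, 24:3812–3825, 2016.

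[10] G.F. Lawler. *Intersections of Random Walks*. Birkhäuser, 1991.

[11] C.-P. Li and M.J. Neely. Exploiting channel memory for multiuser wireless scheduling without channel measurement: capacity regions and algorithms. *Performance Evaluation*, 68, 2011.

[12] D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. *Journal of Statistical Physics*, 85:1–23, 1996.

[13] K. Xu and Y. Zhong. Information and memory in dynamic resource allocation. arXiv:1904.08365.

## Appendix

**Proof of Lemma 4.2:** Put $v=C'(C'+1)L$, so that $V>v$ implies $|n|\ge C'L$. The rate-weighted sum of the squared jumps of $V$ is at most $C$, uniformly in $\gamma\ge1$. Hence
$$\mathcal L\big((V-v)^+\big)^2\le-\varepsilon(V-v)^++C.$$
By Dynkin's formula, the time averages of $\mathbb E(V-v)^+$ have upper limit at most $C/\varepsilon$. Since $V\ge W-C'L$, the time-averaged distributions are tight. Any limit point is invariant and satisfies $\mathbb E(V-v)^+\le C/\varepsilon$. Thus $\mathbb EW\le CL$. □

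**Proof of Lemma 4.3:** Write $\pi(n,d)$ for the invariant distribution and $\pi(n)$ for its marginal. Split $S=S_{\rm arr}+S_{\rm dep}$ according to the event that causes the switch.

*Step 1: the environment given the queues.* For a function $u$ on $\mathcal Z$ with $|u|\le1$, solve $Rv=\sum_d\phi(d)u(d)-u$ with $|v|\le C$. Apply $\mathbb E\mathcal LF=0$ to $F=\mathbf 1_{\{Q=n\}}v(D)$. The flows into and out of $\{Q=n\}$ are equal and at most $C\pi(n)$. Therefore
$$\sum_d|\pi(n,d)-\pi(n)\phi(d)|\le C\pi(n)/\gamma.$$

Now take expectations in (1). A class-$j$ arrival that causes a switch from $n$ contributes at least $-C\lambda_j\pi(n)/\gamma^2$, because each $h_k$ has mean zero. A departure from $n$ that causes a switch from $k$ to $l$ contributes at least
$$\gamma^{-1}\overline\mu_ks(n_k)\pi(n)(\sigma_{kl}-C/\gamma).$$
For $\gamma\ge\gamma_0$ we obtain
$$\varepsilon\ge c\,\mathbb E\iota+cS_{\rm dep}/\gamma-CS_{\rm arr}/\gamma^2.$$
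It remains to prove that
$$S_{\rm arr}\le C(S_{\rm dep}+\mathbb E\iota).\tag{7}$$

*Step 2: switches toward the arriving class.* Define
$$\mathcal A_j^+=\{n:a(n)\ne j=a(n+e_j)\},\qquad \mathcal A_j^-=\{n:a(n)=j\ne a(n+e_j)\}.$$
Flow balance gives $\pi(n+e_j)\ge c\pi(n)$. If $n\in\mathcal A_j^+$, the departure from $n+e_j$ is a switch and has rate at least $c$. Hence
$$\sum_j\pi(\mathcal A_j^+)\le CS_{\rm dep}.$$
Under a monotone index policy, a class-$j$ arrival can only cause a switch to $j$. This proves (7) for such policies.

*Step 3: the other switches when $K=2$.* A switch caused by a class-$j$ arrival outside $\mathcal A_j^+\cup\mathcal A_j^-$ starts or ends in an idle state. Such switches have total rate at most $C\mathbb E\iota$. It therefore suffices to bound $\pi(\mathcal A_j^-)$.

For $y=(n,d)$, put $\phi(y)=\phi(d)$ and $P(y)=\pi(y)/\phi(y)$. Let $q(y,y')$ denote all transition rates. Apply $\mathbb E\mathcal LF=0$ to the bounded function $F=\log(P\vee t)$, use $\log u\le u-1$, and let $t\downarrow0$. Dominated convergence applies because the ratios are at most $1+P(y')/P(y)$ and $\sum_y\phi(y)q(y,y')$ is bounded. Adding the nonnegative terms with $P(y)=0$, we get
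$$\sum_{y,y'}\phi(y)q(y,y')\big(P(y')-P(y)\big)\ge0.$$

Collect the coefficient of each $P(y)$. The environment contributes zero, since $\phi R=0$. Arrivals contribute a nonpositive amount. Thus
$$0\le\sum_{n,d}\pi(n,d)\sum_j\mu_j^{(d)}\Big[s(n_j+1)\mathbf 1_{\{a(n+e_j)=j\}}-s(n_j)\mathbf 1_{\{a(n)=j\}}\Big].$$
The bracket is at most $\mathbf 1_{\mathcal A_j^+}(n)-\mathbf 1_{\mathcal A_j^-}(n)+\iota(n)$. It follows that
$$\sum_j\pi(\mathcal A_j^-)\le C\sum_j\pi(\mathcal A_j^+)+C\mathbb E\iota,$$
and (7) follows from Step 2. □

**Proof of Lemma 6.3:** Suppose that $p^*\in\Gamma_m$. Then
$$r_j=-(-b-p_j)^++\mathbf 1_{\{j\notin\{m-1,m\}\}}(p_j-b)^+.\tag{8}$$
In the tube, all $p_j>-2b$, and $|p_j|<2b$ for $j\notin\{m-1,m\}$. Hence $0.9<p_{m-1}+p_m<1.1$ there. Jumps of $p$ have size at most $C/M$. We write $k$ for the class in service.

*Step 1: the served queue is long.* Since $p_j\ge-b-\|r\|$ and $\sum_jp_j=1$, we have $|p_j|\le C(1+\|r\|)$. Therefore
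$$z_k\ge\max_jz_j-CM(1+\|r\|).\tag{9}$$
By (8), $r$ has a nonnegative coordinate, because some $p_j>0$. It also has a nonpositive one, namely $r_m$. Following the cycle from its largest coordinate to its smallest shows that, outside the tube,
$$r_{k-1}-r_k\ge K^{-3/2}\|r\|.\tag{10}$$
By (8), either $p_{k-1}\ge c\|r\|$ or $p_k\le-c\|r\|$. Both alternatives imply $z_k\ge M(c\|r\|-1)$, and this inequality is trivial in the tube.

Together with (9), this gives $|n|\le C(n_k+M)$ and $M\|r\|\le C(|n|+M)$. Hence $n_k\ge c|n|\ge1$ and $\iota\le C/|n|$ when $|n|\ge CM$. We consider only such states below.

*Step 2: distance to the polygon.* Let $U=M\sqrt{1+\|r\|^2}$, which has bounded jumps. After a jump, we can bound $U$ from above by keeping the same point $p^*$. The function $r\mapsto\sqrt{1+\|r\|^2}$ has bounded Hessian, so (5) gives
$$\mathcal LU\le\theta\,\frac{r_k-r_{k-1}}{\sqrt{1+\|r\|^2}}+\frac CM.$$
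Outside the tube, this is at most $-c+C/M$ by (10).

In the tube it is at most $C/M$. To see this, let $p_i$ be the largest coordinate used by the policy. Then $m\in\{i,i+1\}$ and $r_i=0$.

- If $k=i$, then $p_{i-1}>p_{i+1}/2>-b$, so $r_{i-1}\ge0$.
- If $k=i+1$, then $r_{i+1}\le0$. Otherwise $m=i$, $p_{i+1}>b$ and $p_{i-1}\le p_{i+1}/2<p_{i+1}$. By (8), $\Gamma_{i+1}$ would then be strictly nearer than $\Gamma_i$.

*Step 3: switches inside the tube.* Put $y_i=M(p_{i-1}-p_{i+1}/2)$. We claim that a switch between two tube states can occur only from a state with $p_i\ge0.7$ and $|y_i|\le C$ for some $i$.

If all coordinates are below $0.7$, then $p_{m-1},p_m>0.2$. For large $M$, both still exceed $4b$ after a jump. Every tube state with $p_{m-1},p_m>4b$ has action $m$, so no switch occurs. If instead $p_i\ge0.7$, then $p_i$ remains the largest coordinate after the jump, and a switch requires $y_i$ to change sign. This proves the claim.

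Because $K\ge3$, the indices $i-1,i,i+1$ are distinct. By (5), $\mathcal Ly_i=-\theta$ under action $i$, and $\mathcal Ly_i=-\theta/2$ under action $i+1$. Let $\chi(y)=1/(1+e^{-\kappa y})$. It satisfies
$$|\chi''(y+u)|\le\kappa e^{\kappa|u|}\chi'(y).$$
For a small constant $\kappa$, Taylor's formula gives $\mathcal L\chi(y_i)\le-c\chi'(y_i)$ under both actions.

Let $\omega$ be zero below $0.6$, one above $0.7$, and linear in between. Put
$$\Theta=\sum_i\omega(p_i)\chi(y_i).$$
Changes of $\omega$ contribute at most $C/M$ to the drift of $\Theta$. In the tube, $\omega(p_i)>0$ implies that the action is $i$ or $i+1$. The claim therefore gives, in the tube,
$$\mathcal L\Theta\le-c\beta_{\rm in}+C/M,$$
where $\beta_{\rm in}$ is the rate of switches to tube states.

*Step 4: conclusion.* In the tube, $\mathcal L\mathbf 1_{\mathcal T}\le-(\beta-\beta_{\rm in})$. Outside it, $\beta$, $\mathcal L\Theta$ and $\mathcal L\mathbf 1_{\mathcal T}$ are all at most $C$. Set
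$$\Psi=\mathbf 1_{\mathcal T}+A_1\Theta+A_2U.$$
Choose first $A_1$ large, using Step 3, and then $A_2$ large, using Step 2. This gives $\mathcal L\Psi\le-\beta+C/M$. The bound on $\Psi$ follows from Step 1. □

**Proof of Lemma 7.2:** A subscript $t$ denotes evaluation at $(Q_t,D_t)$. Call $t$ a *switch time* if $a_t\ne a_{t-1}$. By (4), each $t$ is a switch time with probability at most $C\varepsilon$, and $\mathbb E(\iota_t+\beta_t)\le C\varepsilon$.

Define $Y$ by its increments,
$$Y_{t+1}-Y_t=\Phi_{t+1}-\Phi_t-(\mathcal L\Phi)_t/\nu.$$
These are bounded martingale differences with conditional variance at least $c$. Indeed, $\Phi$ stays fixed with probability at least $1/2$, while a class-1 arrival raises it by at least $1/\overline\mu_1-H/\gamma\ge c$.

For an integer $B\ge3$ chosen below, put
$$r_0=\lceil\varepsilon^{-1/4}\rceil,\qquad r_j=B^{2j}r_0,\qquad \ell_j=Br_j.$$
Let $J$ be the largest integer with $r_J\le\varepsilon^{-1/2}$. Then $c\Lambda\le J\le C\Lambda$. We call $j=0,\dots,J-1$ the *scales*, and we work on $I=[-r_J,T+r_J]$.

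*Step 1: basic estimates.* By a union bound and Markov's inequality, the following event has probability $1-o(1)$.

**(E1)** No switch time lies within distance $r_J$ of $0$ or $T$, and $\sum_{t\in I}(\varepsilon+\iota_t+\beta_t)\le\Lambda^2$.

On (E1), inequality (2) shows that the increments of $W$ and $Y$ over any subinterval of $I$ differ by at most $C\Lambda^2=o(\sqrt{r_0})$.

Next apply Azuma's inequality to the martingale part of $x$, on all subintervals of $I$ of length at least $r_0$. The total failure probability is at most $C|I|^2e^{-cr_0}$. Combined with (E1), this gives the following with probability $1-o(1)$, for a constant $v>0$ that does not depend on $B$.

**(E2)** If the action is constant on $[t,u]\subset I$ and $u-t\ge r_0$, then it is 1 or 2. Moreover, $x$ changes by at least $v(u-t)$ over this interval, downward for action 1 and upward for action 2.

Let $v'$ bound the jumps of $x$. Fix $B$ so that
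$$v(B-1)>2v',\qquad v(B^2-1)-v'>3Bv'.\tag{11}$$

*Step 2: calm scales.* For a constant $A$, call scale $j$ *calm at $t$* if
$$Z_j:=\ell_j^{-1/2}\max_{t-r_{j+1}\le u\le t+\ell_j}|Y_u-Y_t|\le A.$$
Fix $t$. Cut $[t-r_J,t+\ell_{J-1}]$ into $2J$ blocks at the points $t-r_{j+1}$, $t$ and $t+\ell_j$. For each block, let $\xi$ be the maximal deviation of $Y$ from its value at the left end, divided by the square root of the block length.

By the maximal form of Azuma's inequality, the conditional mean of $e^\xi$ given the past at the left end is at most $C$. The block lengths are geometric, so $\sum_jZ_j\le C\sum\xi$. Therefore
$$\mathbb P\Big(\sum_jZ_j>AJ/2\Big)\le C^{2J}e^{-cAJ}\le\varepsilon^2$$
for a sufficiently large constant $A$, which we now fix. A union bound gives the following with probability $1-o(1)$.

**(E3)** At every $t\in[0,T]$, at least $J/2$ scales are calm.

*Step 3: swinging scales.* Say that scale $j$ *swings at $t$* if, for $u\in[t+\ell_j,t+3\ell_j]$, the difference $Y_u-Y_t$ takes both a value at least $2A\sqrt{\ell_j}$ and a value at most $-2A\sqrt{\ell_j}$.

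Start at any stopping time, and let $y$ exceed the jump bound of $Y$. By optional stopping, the increment of $Y$ leaves $(-y,y)$ on a prescribed side with probability at least $1/3$. The mean exit time is at most $C_2y^2$. Hence it exits on that side within $6C_2y^2$ steps with probability at least $1/6$.

Concatenate $k=\lceil150C_2A^2\rceil$ such exits, with $y=5A\sqrt{\ell_j}/k$. This shows that $Y$ moves by $5A\sqrt{\ell_j}$ in a prescribed direction within $\ell_j$ steps, with conditional probability at least $6^{-k}$.

Let $t$ be a stopping time. Whether scale $j$ is calm at $t$ is known at time $t+\ell_j$. If it is calm, it swings with conditional probability at least $\eta:=6^{-2k}$: first wait for $Y-Y_t$ to reach $2A\sqrt{\ell_j}$, and then for a fall of $5A\sqrt{\ell_j}$. Whether it swings is known by time $t+\ell_{j+1}$. The partial sums of
$$\mathbf 1_{\{j\text{ calm}\}}\big(\mathbf 1_{\{j\text{ swings}\}}-\eta\big)$$
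therefore form a submartingale with bounded increments. By Azuma's inequality, their total is below $-\eta J/4$ with probability at most $e^{-cJ}$.

Apply this to each of the first $J$ switch times after $0$, and use (E3). With probability $1-o(1)$ we obtain:

**(E4)** At each of the first $J$ switch times in $(0,T]$, at least $\eta J/4$ scales are both calm and swinging.

*Step 4: locating a reversal.* Assume (E1)–(E4) and $a_0\ne a_T$. Let $N$ be the number of switch times in $(0,T]$. We show that $N\ge\eta J/8$. Suppose otherwise.

Call a set of consecutive switch times *effective* if the actions just before and just after it differ. The set of all $N$ times is effective. Cut it at a largest gap. At least one of the two parts is effective, and we retain such a part. Repeat until a single time $t$ remains. By (E1), $[t-r_J,t+r_J]\subset(0,T]$.

Call scale $j$ *clear* if no switch time has distance in $[r_j,r_{j+1}]$ from $t$. At most $2N<\eta J/4$ scales are not clear. By (E4), some scale $j$ is clear, calm and swinging.

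Consider the set of switch times at distance less than $r_j$ from $t$. Its internal gaps are smaller than $r_j$, and its gaps to the other switch times exceed $r_j$. The cutting procedure therefore isolates this set before cutting inside it, so it is effective. Consequently, the action is constant on each of
$$I^-=[t-r_{j+1},t-r_j]\qquad\text{and}\qquad I^+=[t+r_j,t+r_{j+1}],$$
and the two actions differ.

*Step 5: the tracks cross.* Translate the coordinates so that $x_t=W_t=0$. By (E2), after replacing $x$ by $-x$ if necessary, $x$ has a net decrease on $I^-$ and a net increase on $I^+$. Consider the rectangle
$$[v'r_j,\ 3Bv'r_j]\times\big[-\tfrac32A\sqrt{\ell_j},\ \tfrac32A\sqrt{\ell_j}\big].$$

On $I^-$, the path starts with $x\ge(v(B^2-1)-v')r_j$ and ends with $x\le v'r_j$. Calmness keeps its $W$-coordinate within the range of the rectangle. By (11), it crosses the rectangle horizontally.

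On $[t+\ell_j,t+3\ell_j]\subset I^+$, we have
$$(v(B-1)-v')r_j\le x\le3Bv'r_j.$$
Since scale $j$ swings, this part of the path crosses the rectangle vertically.

The two polygonal paths must therefore meet. Both consist of edges of $\mathbb Z^2$, so they share a vertex. The policy would assign two different actions to that vertex, which is a contradiction.

We conclude that
$$\mathbb P(a_0\ne a_T)\le o(1)+\mathbb P(N\ge\eta J/8)\le o(1)+C\varepsilon T/\Lambda.\qquad\square$$

**Proof of Lemma 7.5:** Condition on a switch at time zero, out of a state $n$, that starts a run of class $k$. Let $\tau$ be the length of this run.

We first show that the run cannot visit level $m(n)$ after a bounded number of arrivals of the other class.

- If $k=2$, then $n_1\ge\vartheta(m(n))$. After one class-1 arrival we have $Q_1\ge n_1$, so a visit to level $m(n)$ ends the run.
- If $k=1$, then $n_1<\vartheta(m(n))$. After a bounded number of class-2 arrivals we have $(Q_2-n_2)/\overline\mu_2\ge w$. A visit to level $m(n)$ then forces $Q_1<n_1$, and again ends the run.

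Let $\tau_0$ be the time at which these arrivals have occurred, so that $\mathbb E\tau_0\le C$. On $\{\tau_0<\tau\}$, the difference $W(Q(t))-W(n)$ has a constant sign $\varsigma$ during $[\tau_0,\tau)$. For a suitable constant $C_0$, the process
$$Z_t=\varsigma\big(W(Q(t))-W(n)-h_k(D(t))/\gamma\big)+C_0$$
is nonnegative on $[\tau_0,\tau]$, and $\mathbb E[Z_{\tau_0};\tau_0<\tau]\le C$. Before $\tau$, it has bounded jumps and drift at most $C(\varepsilon+\iota)$. Arrivals give it quadratic variation at rate at least $c$.

Put
$$\Xi=1+\mathbb E\int_0^\tau(\varepsilon+\iota)\,dt,\qquad G(z)=1-e^{-z/\sqrt T}.$$
Since $T\ge1$, the drift of $G(Z)$ is at most
$$C(\varepsilon+\iota)/\sqrt T-c\big(1-G(Z)\big)/T.$$
Let $\tau_1=\tau\wedge(\tau_0+T)$. Using $0\le G(z)\le z/\sqrt T$, Dynkin's formula gives
$$\mathbb E\Big[\int_{\tau_0}^{\tau_1}\big(1-G(Z_t)\big)dt;\ \tau_0<\tau\Big]\le C\sqrt T\,\Xi.$$
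Dynkin's formula for $Z$ gives, for each $u\le T$,
$$\mathbb E\big[G(Z_{\tau_0+u});\ \tau_0+u<\tau\big]\le T^{-1/2}\,\mathbb E\big[Z_{(\tau_0+u)\wedge\tau};\ \tau_0<\tau\big]\le C\Xi/\sqrt T.$$
Integrate the last inequality over $u\in[0,T]$ and add the preceding one. Together with $\mathbb E\tau_0\le C$, this yields
$$\mathbb E[\tau\wedge T]\le C\sqrt T\,\Xi.$$
Average over the Palm distribution, multiply by $S$, and apply both formulas in (3). □
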